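\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}
\def\Res{\mathcal{R}}
\def\KL{\mathcal{KL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}

\title{Global asymptotic stability with bounded reachability sets need not be uniform for neutral time-delay systems, nor for Lur'e systems whose exponentially stable linear part is not eventually compact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
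A scalar neutral equation with one delay, a stable difference operator and a smooth, globally Lipschitz right-hand side is constructed that is globally asymptotically stable (GAS) but not uniformly so. Hence the theorem for retarded systems by which GAS and bounded reachability sets give uniform GAS does not extend to neutral ones. The exact scope of that theorem is then determined in two settings, for nonlinearities that are Lipschitz on bounded sets. (i) Given a stable difference operator with finitely many delays, it holds for all right-hand sides if and only if the characteristic determinant of the operator is constant. Otherwise it fails for a globally Lipschitz right-hand side, having finitely many additional delays, for which even the solutions with bounded measurable histories all converge. (ii) Given an exponentially stable semigroup on a Banach space and one nonzero bounded scalar actuator, it holds for all state feedbacks if and only if the semigroup is eventually compact. The same conditions decide whether point dissipativity and bounded reachability sets guarantee a global attractor. For neutral systems with a single delay and a stable difference operator, uniform GAS is characterized by means of an associated averaged system.
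\end{abstract}

\section{Introduction}

Global asymptotic stability (GAS) means that an equilibrium is Lyapunov stable and attracts every solution. Its uniform version (UGAS) adds that overshoots and settling times are bounded over bounded sets of initial states. It is the uniform version that is characterized by the usual Lyapunov--Krasovskii functionals \citep{survey,PK}. The two notions coincide for time-invariant ordinary differential equations, and it is natural to ask which infinite-dimensional systems share this feature.

For retarded systems, the answer is known. \citet{KPCW} proved that UGAS is equivalent to GAS together with robust forward completeness (RFC), that is, boundedness of the reachability sets over finite time intervals. \citet{MH} showed that RFC cannot be omitted, and \citet{CWMB} that without it even uniform attractivity may fail. The example of \citet{MH} uses the initial history as an input, which would cause finite escape if it were allowed to be discontinuous. Accordingly, \citet{BCMW} proved that GAS does imply UGAS when the delays are discrete and finite in number and all bounded measurable histories are admitted. Uniformity is thus recovered by checking RFC, which is automatic under a global Lipschitz condition, or by enlarging the state space.

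Both remedies use the fact that a retarded system with RFC maps bounded sets into compact ones after a finite time. So does the theorem of \citet{BL}, by which point dissipativity yields a global attractor. Neutral equations and damped hyperbolic equations have only a weaker property: the noncompact part of the solution decays exponentially. The attractor theory for neutral equations on the space of continuous functions therefore assumes separately that bounded sets have bounded orbits; more is known for smoother histories (\citealp{Massatt}; \citealp[Section~4.5]{Hale}). Abstract examples that separate the notions of dissipativity are given by \citet{CH}. A system on $l_2$ that is GAS and RFC but not UGAS is given by \citet{MW}, with a nonlinearity acting on infinitely many coordinates. These examples do not tell for which neutral equations, or for which linear plants with a single nonlinear actuator, exponential decay can replace compactness.

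In this paper, it is shown that in these two settings it never can. The first result is a scalar equation
\[
\tfrac{d}{dt}\big[x(t)-cx(t-1)\big]=\mathsf f\big(x(t),x(t-1)\big),
\]
with any prescribed $c\in(0,1)$ and $\mathsf f$ smooth and globally Lipschitz, that is GAS, is not UGAS and has no global attractor. The second is that both of the above remedies fail, for a suitable globally Lipschitz right-hand side, for \emph{every} stable difference operator with finitely many delays and nonconstant characteristic determinant. The third is a converse of the compactness argument itself. For Lur'e systems with a given exponentially stable linear part and one bounded actuator, GAS and RFC imply UGAS for all feedbacks that are Lipschitz on bounded sets exactly when the linear semigroup is eventually compact. Finally, for a single delay, a class of generalized histories is identified for which Lyapunov stability and convergence do characterize UGAS.

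The idea of regarding the history as an input, and of exploiting the gap between continuous and measurable inputs, is taken from \citet{MH}. That exponentially decaying inputs can destabilize a GAS system is known from \citet{TH}. The sufficiency of eventual compactness is classical; the contribution here is its necessity.

\section{Basic Definitions and Assumptions}

\subsection{Notation}

For a vector $y$, $|y|$ is its maximum norm and $[y]_i$ its $i$-th component. For real $r$, $r_+=\max\{r,0\}$. The class $\KL$ has its usual meaning. Given $\tau>0$, $\C$ is the space of continuous functions $\phi:[-\tau,0]\to\R^n$ with the supremum norm $\|\cdot\|$, and $x_t(s)=x(t+s)$ for $s\in[-\tau,0]$. Smooth means infinitely differentiable. Banach spaces are real. A strongly continuous semigroup $S$ is \emph{eventually compact} if $S(T)$ is a compact operator for some $T>0$.

\subsection{Neutral Time-delay Systems}

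Consider the neutral system
\begin{equation}\label{eq:sys}
\frac{d}{dt}Dx_t=f(x_t),\qquad D\phi=\phi(0)-\sum_{j=1}^{\ell}A_j\phi(-\tau_j),
\end{equation}
where $A_j\in\R^{n\times n}$ and $0<\tau_1<\dots<\tau_\ell\le\tau$. The characteristic matrix and determinant of $D$ are
\[
\Delta(s)=I-\sum_{j=1}^{\ell}A_je^{-s\tau_j},\qquad \chi(s)=\det\Delta(s).
\]

\begin{assum}\label{as:f}
The map $f:\C\to\R^n$ is Lipschitz on bounded sets and $f(0)=0$.
\end{assum}

\begin{assum}\label{as:D}
The operator $D$ is stable: there are $M,\nu>0$ such that every continuous $x:[-\tau,\infty)\to\R^n$ satisfies
\begin{equation}\label{eq:D}
\|x_t\|\le Me^{-\nu t}\|x_0\|+M\max_{0\le s\le t}e^{-\nu(t-s)}|Dx_s|,\qquad t\ge0.
\end{equation}
\end{assum}

Assumption~\ref{as:D} amounts to exponential stability of the difference equation $Dx_t=0$. Under Assumption~\ref{as:f}, each history in $\C$ gives a unique maximal solution, which depends continuously on it \citep[Chapters~2 and~9]{HVL}.

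We say that $f$ \emph{has discrete delays} if $f(\phi)$ is a function of the values of $\phi$ at finitely many fixed points. If this function is globally Lipschitz, then the method of steps gives a unique global solution, with $t\mapsto Dx_t$ locally absolutely continuous, for every bounded Borel history. Estimate~\eqref{eq:D} holds for these solutions as well. Indeed, once $t\mapsto Dx_t$ is given, each value of $x$ depends on finitely many values of the history. These values, and those at $0,-\tau_1,\dots,-\tau_\ell$, can be interpolated by a continuous function of no larger norm.

The next definition is stated for a time-invariant system with state $\xi(t)$ in a Banach space. For~\eqref{eq:sys}, $\xi(t)=x_t\in\C$.

\begin{defn}
A system whose solutions exist for all $t\ge0$ is
\begin{itemize}
\item \emph{robustly forward complete} (RFC) if $\sup\{\|\xi(t)\|:\|\xi(0)\|\le R,\ 0\le t\le T\}<\infty$ for all $R,T>0$;
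\item \emph{Lagrange stable} if $\sup\{\|\xi(t)\|:\|\xi(0)\|\le R,\ t\ge0\}<\infty$ for all $R>0$;
\item \emph{Lyapunov stable} (LS) if this last supremum tends to $0$ as $R\to0$;
\item \emph{exponentially stable} (ES) if $\|\xi(t)\|\le Ce^{-\gamma t}\|\xi(0)\|$ for some $C,\gamma>0$ and all $\xi(0)$ near $0$;
\item \emph{globally attractive} (GA) if every solution tends to $0$, and \emph{uniformly} so (UGA) if the convergence is uniform over each bounded set of initial states;
\item GAS if it is LS and GA, and UGAS if $\|\xi(t)\|\le\beta(\|\xi(0)\|,t)$ for some $\beta\in\KL$ and all solutions;
\item \emph{point dissipative} if there is a bounded set in which every solution eventually remains.
\end{itemize}
A \emph{global attractor} is a compact invariant set that attracts each bounded set uniformly.
\end{defn}

It is standard that UGAS is equivalent to the combination of LS, Lagrange stability and UGA. An RFC system that is UGA, or has a global attractor, is Lagrange stable. By~\eqref{eq:D} and Gronwall's lemma, \eqref{eq:sys} is RFC whenever $f$ is globally Lipschitz. The known compactness argument reads as follows.

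\begin{lem}\label{lem:comp}
Let a system be RFC, with solutions that depend continuously on the initial state. Suppose that for some $T>0$ the map $\xi(0)\mapsto\xi(T)$ sends bounded sets to relatively compact sets. Then GAS implies UGAS, and point dissipativity implies the existence of a global attractor.
\end{lem}

\begin{proof}
The second assertion is the theorem of \citet{BL}; see \citet[Section~3.4]{Hale}. For the first \citep[cf.][]{KPCW}, fix $\varepsilon>0$ and let $K$ be the closure of the time-$T$ image of a ball. By GA, LS and continuous dependence, each point of $K$ has a neighborhood whose solutions all have norm at most $\varepsilon$ after some common time. Finitely many such neighborhoods cover $K$. This gives UGA, hence Lagrange stability and UGAS.
\end{proof}

\section{Nonuniform Stability with Bounded Reachability Sets}

\subsection{Example, Main Results and Rationale}

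Fix a smooth $g:\R\to[0,1]$ with $g=0$ on $(-\infty,1]$ and $g=1$ on $[2,\infty)$. Fix a smooth nondecreasing function $\sat$ on $[0,\infty)$ that equals the identity on $[0,2]$ and is constant on $[3,\infty)$. For $p\in\R$ and $d\ge0$, let
\begin{equation}\label{eq:G}
G(p,d)=g(p)\big(1-\sat(d)\big)-\big(1-g(p)\big)p .
\end{equation}
This function is globally Lipschitz. It satisfies $G(p,d)=-p$ for $p\le1$, and $G(p,0)=1$ for $p\ge2$.

Let $\kappa:\R\to[0,1]$ be smooth, with $\kappa=0$ on $[-2,-1]$ and $\kappa=1$ outside $(-3,0)$, and define
\[
\Psi(s,Q)=\big(1-\kappa(Q)\big)\sin^2\big(\pi(s-Q)\big)+2\kappa(Q)\sqrt{1+Q^2}.
\]
Then $\Psi$ is $1$-periodic in $s$, and
\begin{equation}\label{eq:Psi}
\Psi(s,Q)\ge2Q_+,\qquad\qquad \Psi(s,Q)=0\ \Rightarrow\ s-Q\in\Z .
\end{equation}
For $Q\in[-2,-1]$, the last implication is an equivalence. Given $c\in(0,1)$, consider the scalar equation
\begin{equation}\label{eq:ex}
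\frac{d}{dt}\big[x(t)-cx(t-1)\big]=G\Big(p(t),\ c^{p(t)}\Psi\big(p(t),c^{-p(t)}q(t)\big)\Big),
\end{equation}
where $p$ and $q$ abbreviate
\[
p(t)=x(t)-cx(t-1),\qquad q(t)=\frac1{1-c}-x(t)+x(t-1).
\]

\begin{prop}\label{prop:ex}
For every $c\in(0,1)$, system~\eqref{eq:ex}
\begin{enumerate}[a)]
\item has a right-hand side that is a smooth, globally Lipschitz function of $(x(t),x(t-1))$, and hence is RFC;
\item is ES and GA, and hence is GAS and point dissipative;
\item is not Lagrange stable, and hence is neither UGA nor UGAS and has no global attractor.
\end{enumerate}
\end{prop}

Item a) is proved next, item b) in Section~\ref{sec:GA} and item c) in Section~\ref{sec:char}.

\medskip\noindent\textbf{Proof of a) and rationale of b) and c).}
Smoothness is clear, and the right-hand side equals $-p$ for $p\le1$. With $Q=c^{-p}q$, the partial derivatives of $c^p\Psi(p,c^{-p}q)$ with respect to $q$ and $p$ are $\Psi_Q$ and $c^p[\Psi_s+(\Psi-Q\Psi_Q)\ln c]$. Both are bounded on $\{p\ge1\}$, because $\Psi$ is periodic in $s$ and equals $2\sqrt{1+Q^2}$ for $|Q|\ge3$. This proves a).

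While $p>1$, it grows with speed at most one. Any loss of speed is recorded in $q$, and a positive $q$ causes a further loss. To escape, a solution must therefore keep $\Psi$ essentially at zero forever. The difference operator leaves in $q$ a trace of the history, of the form $c^t$ times a periodic profile, and $\Psi$ vanishes only if this profile is a sawtooth. No continuous history produces a sawtooth. However, a bounded sequence of continuous histories can imitate one for longer and longer times. \qed

\medskip
The example uses only that $D$ never completely forgets the history. The first main result makes this precise.

\begin{thm}\label{thm:neutral}
Let $D$ satisfy Assumption~\ref{as:D} and let $\tau>\tau_\ell$. The following statements on~\eqref{eq:sys} are equivalent.
\begin{enumerate}[a)]
\item $\chi$ is constant, that is, $\chi\equiv1$.
\item For every $f$ satisfying Assumption~\ref{as:f}, GAS and RFC imply UGAS.
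\item For every $f$ satisfying Assumption~\ref{as:f}, point dissipativity and RFC imply the existence of a global attractor.
\item For every globally Lipschitz $f$ with discrete delays and $f(0)=0$, if the system is ES and all its solutions with bounded Borel histories tend to zero, then it is Lagrange stable.
\end{enumerate}
\end{thm}

For $\ell=1$, condition a) says that $A_1$ is nilpotent. For $n=1$, it says that the equation is retarded.

The second main result concerns arbitrary exponentially stable linear plants. Let $\A$ generate a strongly continuous semigroup $S$ on a Banach space $X$, and let $b\in X$. Consider mild solutions of the Lur'e system
\begin{equation}\label{eq:lure}
\dot z(t)=\A z(t)+bF(z(t)),
\end{equation}
where $F:X\to\R$ is Lipschitz on bounded sets and $F(0)=0$. Consider also the cascade
\begin{equation}\label{eq:casc}
\dot z(t)=\A z(t),\qquad \dot p(t)=H\big(p(t),p(t-1),z(t)\big)
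\end{equation}
on $X\times C([-1,0],\R)$, where $H$ is real-valued and globally Lipschitz and $H(0,0,0)=0$.

\begin{thm}\label{thm:lure}
Let $S$ be exponentially stable and let $b\ne0$. The following statements are equivalent.
\begin{enumerate}[a)]
\item $S$ is eventually compact.
\item For every $F$ as above, if \eqref{eq:lure} is GAS and RFC, then it is UGAS.
\item For every $F$ as above, if \eqref{eq:lure} is point dissipative and RFC, then it has a global attractor.
\item For every $H$ as above, if \eqref{eq:casc} is GAS, then it is UGAS.
\end{enumerate}
If a) fails, then there is such an $F$, vanishing near $0$ and satisfying $|F(z)|\le C\|z\|$, for which \eqref{eq:lure} is GAS and RFC but not Lagrange stable.
\end{thm}

No controllability is assumed, and condition a) does not involve $b$. It fails whenever $S$ extends to a group and $\dim X=\infty$, as for the wave equation with constant viscous damping.

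\subsection{Lyapunov Stability and Attractivity}\label{sec:GA}

The following lemma describes how losses of speed are amplified. It is also used in the proofs of both theorems.

\begin{lem}\label{lem:amp}
Let $d:[0,\infty)\to[0,\infty)$ be measurable, let $p$ be a solution of $\dot p=G(p,d(t))$, and put $w=1-\dot p$.
\begin{enumerate}[a)]
\item If $p(t_0)\le1$, then $p(t)=p(t_0)e^{-(t-t_0)}$ for all $t\ge t_0$.
\item If $p(t)>1$ for all $t\ge0$, then $w\ge\min\{2,d\}$ almost everywhere. If in addition there are $t_0\ge h>0$ such that
\[
d(t)\ge\frac2h\int_{t-h}^tw(s)\,ds\qquad\text{for almost all }t\ge t_0,
\]
then $w=d=0$ almost everywhere on $[t_0,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
Item a) follows from uniqueness of solutions. For $p>1$,
\[
w=g(p)\sat(d)+(1-g(p))(1+p)\ge\min\{2,d\}.
\]
Let $Y(t)=h^{-1}\int_{t-h}^tw$, which is continuous and nonnegative. Under the additional hypothesis, $w\ge2\min\{1,Y\}$ almost everywhere on $[t_0,\infty)$. It suffices to show that $Y=0$ there.

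Suppose that $Y(t_1)>0$ with $t_1\ge t_0$. Then $Y$ stays positive, since at a first zero $t_2>t_1$ we would have $w>0$ almost everywhere on $(t_1,t_2)$, and hence $Y(t_2)>0$. Thus $Y\ge m$ on $[t_1,t_1+h]$ for some $m\in(0,1]$. If $t\ge t_1+h$ and $Y\ge m$ on $[t_1,t]$, then $w\ge2m$ almost everywhere on $[t-h,t]$, so $Y(t)\ge2m$. By continuity, $Y\ge2m$ on $[t_1+h,\infty)$. After finitely many such doublings, $Y\ge1$ from some time on. Then $\dot p\le-1$ from that time on, which contradicts $p>1$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:ex}b).}
Along a solution, put $d=c^p\Psi(p,c^{-p}q)$ and $w=1-\dot p$. By Lemma~\ref{lem:amp}a) and~\eqref{eq:D}, the system is ES, and every solution for which $p(t_0)\le1$ at some $t_0$ tends to zero. Suppose, for a contradiction, that $p(t)>1$ for all $t$. Then $w\ge\min\{2,d\}\ge0$. For $t\ge1$,
\begin{equation}\label{eq:q}
q(t)-cq(t-1)=1-p(t)+p(t-1)=\int_{t-1}^tw(s)\,ds .
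\end{equation}
Hence the continuous function $W(t)=c^{-t}q(t)$ satisfies
\begin{equation}\label{eq:W}
\int_{t-1}^tc^{-s}w(s)\,ds\ \le\ W(t)-W(t-1)\ \le\ \frac1c\int_{t-1}^tc^{-s}w(s)\,ds .
\end{equation}
Let $J=\int_0^\infty c^{-s}w(s)\,ds$.

Suppose that $J=\infty$. Summing~\eqref{eq:W} gives $W(t)\to\infty$, so $q$ is eventually positive. By~\eqref{eq:Psi} and~\eqref{eq:q}, $d(t)\ge2q(t)\ge2\int_{t-1}^tw$ for all large $t$. Lemma~\ref{lem:amp}b) shows that $w$ eventually vanishes, contradicting $J=\infty$.

Suppose that $J<\infty$. By~\eqref{eq:W}, as $k\to\infty$ in $\N$, $W(\cdot+k)$ converges uniformly on $[0,1]$ to a continuous $W_\infty$ with $W_\infty(0)=W_\infty(1)$. Since $w$ is integrable, $p(t)-t$ has a finite limit $p_\infty$. Put $Q=c^{-p_\infty}W_\infty$. By periodicity of $\Psi$,
\[
c^{-(\theta+k)}d(\theta+k)\to c^{p_\infty}\Psi\big(\theta+p_\infty,Q(\theta)\big)\qquad\text{uniformly in }\theta\in[0,1].
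\]
In particular $d(t)\to0$, so $d\le w$ eventually, and $\int_k^{k+1}c^{-s}d(s)\,ds\to0$. The above limit is therefore identically zero. By~\eqref{eq:Psi}, the continuous function $\theta+p_\infty-Q(\theta)$ is integer-valued, hence constant. Thus $Q(1)=Q(0)+1$, contradicting $Q(1)=Q(0)$. \qed

\subsection{Proof of Theorem~\ref{thm:neutral}}

a) $\Rightarrow$ b), c). The adjugate of $\Delta(s)$ is a finite sum $\sum_mB_me^{-s\sigma_m}$ with $0\le\sigma_m\le(n-1)\tau$. Its product with $\Delta(s)$ is $I$. Distinct exponentials are linearly independent, so the same identity holds for the corresponding time shifts:
\[
x(t)=\sum_mB_m\,Dx_{t-\sigma_m},\qquad t\ge(n-1)\tau .
\]
Under RFC, the functions $t\mapsto Dx_t$ arising from a bounded set of histories are uniformly bounded and uniformly Lipschitz on $[0,n\tau]$. By the Arzel\`a--Ascoli theorem, Lemma~\ref{lem:comp} applies with $T=n\tau$.

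Each of b) and c) implies d), because a system as in d) is GAS and RFC.

d) $\Rightarrow$ a). Suppose that $\chi$ is not constant. The plan is to impose three conditions that no measurable function can meet simultaneously, but that high-frequency solutions of $Dx_t=0$ meet in the limit.

\emph{Step 1: oscillating solutions.} The function $\chi-1$ is a nonzero finite combination of exponentials $e^{-s\sigma}$ with $\sigma>0$. Hence $\chi\to1$ as $\re s\to\infty$, while a single exponential dominates as $\re s\to-\infty$. The zeros of $\chi$ thus lie in a vertical strip. There are infinitely many of them. Otherwise, Hadamard's factorization would make $\chi$ a polynomial times an exponential, and its limit at $+\infty$ would force $\chi\equiv1$.

The zeros are symmetric about the real axis and, by~\eqref{eq:D}, have real parts at most $-\nu$. So there are zeros $\lambda_k=a_k+\mathrm i\omega_k$ with $a_k\to a<0$ and $\omega_k\to\infty$. Take complex vectors $v_k$ with $\Delta(\lambda_k)v_k=0$ and $|v_k|=1$. After scaling and passing to a subsequence, $[v_k]_i=1$ for a fixed index $i$.

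For each $m\in\N$, the set of $(h,h')\in(0,(\tau-\tau_\ell)/2)^2$ such that
\[
|e^{\mathrm i\omega_kh}-\mathrm i|+|e^{\mathrm i\omega_kh'}-1|<1/m\quad\text{for some }k\ge m
\]
is open, and it is dense because $\omega_k\to\infty$. By Baire's theorem, some pair with $h/h'$ irrational belongs to all these sets. Along a further subsequence,
\begin{equation}\label{eq:phase}
e^{(a-\lambda_k)h}\to-\mathrm i,\qquad e^{(a-\lambda_k)h'}\to1 .
\end{equation}

\emph{Step 2: the system.} Let $e_1$ be the first coordinate vector. Since $\Delta(0)$ is invertible, we can define $\bar x(t)=\alpha t+\alpha'$ by $\Delta(0)\alpha=e_1$ and $\Delta(0)\alpha'=-\sum_j\tau_jA_j\alpha$. Then $D\bar x_t=te_1$ for all $t\in\R$. For $\rho\in\{0,h,2h,h'\}$, put
\begin{align*}
P(\phi)&=[D\phi]_1,\qquad P_h(\phi)=\Big[\phi(-h)-\sum_jA_j\phi(-h-\tau_j)\Big]_1,\\
\zeta_\rho(\phi)&=e^{a\rho}\big[\phi(-\rho)-\bar x(P(\phi)-\rho)\big]_i .
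\end{align*}
These are affine functions of finitely many values of $\phi$. Define
\begin{align*}
E&=|\zeta_0+\zeta_{2h}|+|\zeta_0-\zeta_{h'}|+\big(e^{a|P|}-|\zeta_0|-|\zeta_h|\big)_+,\\
[f]_1&=G\Big(P,\ 2\Big(1-\frac{P-P_h}{h}\Big)_++E\Big),\qquad [f(\phi)]_m=-[D\phi]_m\quad(m\ge2).
\end{align*}
Then $f$ has discrete delays and $f(0)=0$. It is globally Lipschitz because $a<0$.

\emph{Step 3: stability and attractivity.} Consider a solution with a bounded Borel history, and put $p(t)=P(x_t)$ and $w=1-\dot p$. If $p(t_0)\le1$ for some $t_0$, then $Dx_t=e^{-(t-t_0)}Dx_{t_0}$ for $t\ge t_0$. By~\eqref{eq:D}, such a solution tends to zero, and the system is ES.

Suppose that $p>1$ at all times. For $t\ge h$, the value of $1-(P-P_h)/h$ at $x_t$ is $h^{-1}\int_{t-h}^tw$. By Lemma~\ref{lem:amp}b), $\dot p(t)=1$ and $E(x_t)=0$ for almost all $t\ge h$. Let $y(t)=e^{-ap(t)}[x(t)-\bar x(p(t))]_i$. For large $t$, $\zeta_\rho(x_t)=e^{ap(t)}y(t-\rho)$. Thus, for almost all large $t$,
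\[
y(t)=y(t-h'),\qquad y(t)=-y(t-2h),\qquad |y(t)|+|y(t-h)|\ge1 .
\]
By the first relation, $y$ eventually agrees almost everywhere with a bounded $h'$-periodic function. By the second, the Fourier coefficients of that function satisfy $(1+e^{-4\pi\mathrm imh/h'})\hat y(m)=0$ for all $m\in\Z$. As $h/h'$ is irrational, they all vanish. This contradicts the third relation. Hence all solutions with bounded Borel histories tend to zero.

\emph{Step 4: failure of Lagrange stability.} For $t\in\R$, let
\[
x^k(t)=\bar x(t+2)+\re\big(e^{\lambda_k(t+2)}v_k\big).
\]
The histories $x^k_0$ are bounded in $\C$. With $s=t+2$, we have
\[
Dx^k_t=se_1,\qquad P_h(x^k_t)=s-h,\qquad \zeta_\rho(x^k_t)=\re\big(e^{\lambda_ks}e^{(a-\lambda_k)\rho}\big).
\]
By~\eqref{eq:phase}, the first two terms of $E(x^k_t)$ tend to zero, and
\[
|\zeta_0(x^k_t)|+|\zeta_h(x^k_t)|=|\re e^{\lambda_ks}|+|\operatorname{Im}e^{\lambda_ks}|+o(1)\ge e^{as}+o(1).
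\]
These limits are uniform for $t\in[0,T]$, for any fixed $T$. Hence $x^k$ satisfies~\eqref{eq:sys} on $[0,T]$ up to an additive error bounded by some $\varepsilon_k\to0$.

Let $\hat x^k$ be the exact solution with history $x^k_0$, and let $L$ be a Lipschitz constant of $f$. By~\eqref{eq:D},
\[
\|\hat x^k_t-x^k_t\|\le M\int_0^t\big(L\|\hat x^k_r-x^k_r\|+\varepsilon_k\big)\,dr,\qquad 0\le t\le T .
\]
Gronwall's lemma gives $P(\hat x^k_T)\to T+2$. Since $T$ is arbitrary, the system is not Lagrange stable, and d) fails. \qed

\subsection{Proof of Theorem~\ref{thm:lure}}

After passing to an equivalent norm, $\|S(t)\|\le e^{-\nu t}$ with $\nu>0$. For $r\ge0$, let $\Res(r)$ be the closure of
\[
\Big\{\int_0^\infty S(s)b\,u(s)\,ds:\ u\text{ measurable},\ |u|\le r\Big\}.
\]
This set is symmetric. It is compact, because $S(\cdot)b$ can be approximated in $L^1([0,\infty),X)$ by simple functions. If $|F(z(t))|\le r$ on $[t_0,t_1]$, then
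\begin{equation}\label{eq:voc}
z(t_1)\in S(t_1-t_0)z(t_0)+\Res(r).
\end{equation}

Suppose that $S(T)$ is compact, where we may take $T\ge1$. If \eqref{eq:lure} is RFC, then its time-$T$ map is compact by~\eqref{eq:voc}. System~\eqref{eq:casc} is always RFC, and its time-$T$ map is compact by the Arzel\`a--Ascoli theorem. Lemma~\ref{lem:comp} gives b), c) and d).

From now on, suppose that no $S(t)$ is compact. The following lemma supplies bounded initial states whose orbits avoid any given compact set, by a margin that does not depend on that set.

\begin{lem}\label{lem:sep}
There is a nonincreasing $\eta:[0,\infty)\to(0,1]$ with the following property. For every $\psi_0\in X$, nonempty compact $K\subset X$ and $T>0$, there is $\psi\in X$ with $\|\psi-\psi_0\|\le1$ and
\[
\dist(S(t)\psi,K)\ge\eta(t)\qquad\text{for all }t\in[0,T].
\]
\end{lem}

\begin{proof}
For $j\ge1$, the image of the closed unit ball under $S(j)$ is not totally bounded. So there is $\alpha_j\in(0,1]$ such that this image is not contained in the $\alpha_j$-neighborhood of any compact set. Put $\varepsilon_1=1/2$ and $\varepsilon_{j+1}=\varepsilon_j\alpha_j/4$. Then $\sum_m\varepsilon_m\le1$ and $\sum_{m>j}\varepsilon_m\le\varepsilon_j\alpha_j/2$. Define $\eta(t)=\varepsilon_j\alpha_j/2$ for $t\in[j-1,j)$.

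Let $N>T$ be an integer. The set $K'=\{S(s)y:0\le s\le N,\ y\in K\}$ is compact. Choose $y_1,\dots,y_N$ in the unit ball, one after the other, so that
\[
\dist\Big(S(j)\Big(\psi_0+\sum_{m\le j}\varepsilon_my_m\Big),K'\Big)\ge\varepsilon_j\alpha_j .
\]
This is possible because translates and multiples of $K'$ are compact. Let $\psi=\psi_0+\sum_{m\le N}\varepsilon_my_m$. Since $S$ is contractive, for $t\in[j-1,j)$ and $j\le N$ we get $\dist(S(t)\psi,K)\ge\dist(S(j)\psi,K')\ge\eta(t)$.
\end{proof}

The feedback $F$ will be destabilizing in thin tubes around a sequence of longer and longer arcs, and zero elsewhere. The main point is to prevent a solution from escaping by passing from tube to tube.

\emph{Step 1: an unstable linear loop.} Rescale $b$ so that $\|(I-\A)^{-1}b\|=1$; this only rescales $F$. Take $\mu\in X^*$ with $\|\mu\|=1$ and $\mu((I-\A)^{-1}b)=1$, and put $\mu_1=\mu\circ(I-\A)^{-1}\neq0$. On the domain of $\A$,
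\[
\mu_1\circ(\A+b\mu)=(\mu_1-\mu)+\mu=\mu_1 .
\]
Hence the semigroup $U$ generated by $\A+b\mu$ satisfies $\mu_1(U(t)\psi)=e^t\mu_1(\psi)$ for all $\psi\in X$. Fix $\psi_0$ with $\mu_1(\psi_0)=2\|\mu_1\|$. Then
\begin{equation}\label{eq:grow}
\|U(t)\psi\|\ge e^t\qquad\text{whenever }\|\psi-\psi_0\|\le1,\ t\ge0 .
\end{equation}

\emph{Step 2: the arcs.} Let $\Lambda=2+\|b\|/\nu$ and $R_k=\|\psi_0\|+1+k$. We define compact arcs $\Gamma_k$, $k\ge1$, recursively. Given $\Gamma_1,\dots,\Gamma_{k-1}$, let
\[
C_k=\Big(\{0\}\cup\{S(t)y:\ t\ge0,\ y\in\Gamma_1\cup\dots\cup\Gamma_{k-1}\}\Big)+\Res(2\Lambda R_k).
\]
This set is compact, by exponential stability. Let $\psi_k$ be given by Lemma~\ref{lem:sep} for $K=C_k+\Res(R_k)$ and $T=R_k$. Let $T_k$ be the first time at which $\|U(t)\psi_k\|=R_k$, and put $\Gamma_k=\{U(t)\psi_k:0\le t\le T_k\}$.

If $y=U(t)\psi_k$ with $t\le T_k$, then $t\le\|y\|\le R_k$ by~\eqref{eq:grow}, and $y\in S(t)\psi_k+\Res(R_k)$ by~\eqref{eq:voc} with $F=\mu$. Therefore
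\begin{equation}\label{eq:far}
1\le\|y\|\le R_k\quad\text{and}\quad\dist(y,C_k)\ge\eta(\|y\|)\qquad\text{for all }y\in\Gamma_k .
\end{equation}

\emph{Step 3: the feedback.} Choose a locally Lipschitz nonincreasing $\epsilon:[0,\infty)\to(0,1/2]$ with $2\epsilon(r)<\eta(2\Lambda^2r)$ for all $r\ge0$. With $\Gamma=\bigcup_k\Gamma_k$, define
\[
F(z)=\Big(1-\frac{\dist(z,\Gamma)}{\epsilon(\|z\|)}\Big)_+\mu(z).
\]
Then $F$ is Lipschitz on bounded sets and $|F(z)|\le\|z\|$, so \eqref{eq:lure} is RFC. Also $F(z)=0$ for $\|z\|\le1/2$, so \eqref{eq:lure} is ES. Since $F=\mu$ on $\Gamma$, the solution from $\psi_k$ follows $\Gamma_k$ and reaches the norm $R_k$. Thus the system is not Lagrange stable.

It remains to prove GA. Fix a solution $z$, and call a time $s$ \emph{active} if $F(z(s))\ne0$. To each active time we attach an index $k$ and a point $y\in\Gamma_k$ with $\|z(s)-y\|<\epsilon(\|z(s)\|)$. By~\eqref{eq:far},
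\begin{equation}\label{eq:act}
\tfrac12\le\|z(s)\|\le2R_k,\qquad\|y\|\le2\|z(s)\| .
\end{equation}

\emph{Step 4: the solution is bounded.} Suppose not. Then $F(z(\cdot))$ is unbounded, so $z$ is unbounded over the active times. For each $j\in\N$ with $\Lambda^j\ge\|z(0)\|$, let $t_j$ be the infimum of the active times at which $\|z\|>\Lambda^j$. We have $|F(z)|\le\Lambda^j$ on $[0,t_j)$, and hence
\[
\|z\|\le(1+\|b\|/\nu)\Lambda^j<\Lambda^{j+1}\quad\text{on }[0,t_j].
\]
By continuity, there is an active time $s_j\ge t_j$ such that
\[
\|z(s_j)\|>\Lambda^j\qquad\text{and}\qquad\|z\|\le\Lambda^{j+1}\ \text{on }[0,s_j].
\]
In particular, $s_j<s_{j+1}$. Let $k_j$ and $y_j$ be attached to $s_j$. By~\eqref{eq:act}, $k_j\to\infty$, so $k:=k_{j+1}>k_j$ for some $j$.

On $[s_j,s_{j+1}]$ we have $|F(z)|\le\Lambda^{j+2}\le\Lambda\|z(s_{j+1})\|\le2\Lambda R_k$. Apply~\eqref{eq:voc} on this interval, and replace $z(s_j)$ by $y_j$ and $z(s_{j+1})$ by $y_{j+1}$. Since $k_j<k$, this gives
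\[
\dist(y_{j+1},C_k)\le2\epsilon(\Lambda^j)<\eta(2\Lambda^{j+2})\le\eta(\|y_{j+1}\|),
\]
which contradicts~\eqref{eq:far}.

\emph{Step 5: the solution tends to zero.} Suppose that there are arbitrarily large active times. Let $r\in[1/2,\infty)$ be the upper limit of $\|z\|$ along them. Choose $t_0$ such that $\|z\|\le3r/2$ at all active times in $[t_0,\infty)$, so that $|F(z)|\le3r/2$ on that interval.

There are arbitrarily large active times $s\ge t_0$ with $\|z(s)\|\ge3r/4$. For the attached $k$ and $y$, \eqref{eq:act} gives $3r/2\le2\Lambda R_k$, $\|y\|\le3r$ and $\epsilon(\|z(s)\|)\le\eta(\|y\|)/2$. By~\eqref{eq:far} and~\eqref{eq:voc},
\[
\eta(\|y\|)\le\dist(y,C_k)\le\tfrac12\eta(\|y\|)+e^{-\nu(s-t_0)}\|z(t_0)\| .
\]
Hence $\eta(3r)\le2e^{-\nu(s-t_0)}\|z(t_0)\|$, which is false for large $s$. So $F(z(t))=0$ for all large $t$, and $z(t)\to0$. This proves the last assertion of the theorem, and shows that b) and c) fail.

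\emph{Step 6: the cascade.} Apply Lemma~\ref{lem:sep} recursively, now with $\psi_0=0$, $T=k$ and $K=\{S(t)\psi_m:0\le t\le k,\ 0\le m<k\}$, to obtain new vectors $\psi_k$ in the unit ball. In $\R\times X$ with the maximum norm, let
\[
Z_k=\{(t+2,S(t)\psi_k):0\le t\le k\},\qquad Z=\bigcup_{k\ge1}Z_k .
\]
Two points on different arcs whose first coordinates are at most $R$ are at least $\eta(R)$ apart. Thus $Z$ is closed, and a continuous curve in $Z$ stays in a single $Z_k$. Define the globally Lipschitz function
\[
H(p,p',z)=G\big(p,\ 2(1-p+p')_++\dist((p,z),Z)\big).
\]
If a solution had $p>1$ at all times, Lemma~\ref{lem:amp}b) would give $\dot p=1$ and $(p(t),z(t))\in Z$ for all $t\ge1$. This is impossible, because each $Z_k$ is bounded. By Lemma~\ref{lem:amp}a), the cascade is GAS. On the other hand, $p(t)=t+2$ for $t\ge-1$ and $z(t)=S(t)\psi_k$ solve~\eqref{eq:casc} on $[0,k]$. So the cascade is not Lagrange stable, and d) fails. \qed

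\section{Characterization of UGAS}\label{sec:char}

By Theorem~\ref{thm:neutral}, convergence from measurable histories does not guarantee UGAS. For a single delay, a sufficient class of histories is obtained by allowing infinitely fast oscillation. Consider
\begin{equation}\label{eq:one}
\frac{d}{dt}\big[x(t)-Ax(t-\tau)\big]=\mathsf f\big(x(t),x(t-\tau)\big),
\end{equation}
where $A$ has spectral radius less than one, $\mathsf f$ is locally Lipschitz and $\mathsf f(0,0)=0$. Put $\mathsf F(p,v)=\mathsf f(p+Av,v)$. The associated \emph{averaged system} is
\begin{equation}\label{eq:av}
\dot p(t)=\int_0^1\mathsf F\big(p(t),x(t-\tau,\omega)\big)\,d\omega,\qquad x(t,\omega)=p(t)+Ax(t-\tau,\omega),
\end{equation}
for $t\ge0$ and $\omega\in[0,1]$. Its initial data are $p(0)\in\R^n$ and a bounded Borel function $\Phi$, which gives the values of $x$ on $[-\tau,0)\times[0,1]$. The method of steps yields a unique maximal solution, and $p$ is unbounded if this solution is not global. Solutions that do not depend on $\omega$ are the solutions of~\eqref{eq:one} with bounded Borel histories.

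\begin{thm}\label{thm:char}
The following statements are equivalent.
\begin{enumerate}[a)]
\item System~\eqref{eq:one} is UGAS.
\item System~\eqref{eq:one} is LS, and every solution of~\eqref{eq:av} is global and satisfies $p(t)\to0$.
\end{enumerate}
Moreover, if \eqref{eq:one} is Lagrange stable, then $p$ is bounded for every solution of~\eqref{eq:av}.
\end{thm}

\begin{proof}
Say that a bounded sequence $(\phi_k)$ in $\C$ \emph{generates} $(p(0),\Phi)$ if $D\phi_k\to p(0)$ and
\[
\int_{-\tau}^0V(\theta,\phi_k(\theta))\,d\theta\to\int_{-\tau}^0\int_0^1V(\theta,\Phi(\theta,\omega))\,d\omega\,d\theta
\]
for every $V$ that is measurable in its first argument, continuous in its second and bounded on bounded sets.

We use three standard facts. Relaxed controls (Young measures) with values in a closed ball form a compact metrizable space under convergence of such integrals. Ordinary measurable controls are dense in that space \citep[Section~IV.2]{Warga}. Every relaxed control can be written as the law of $\Phi(\theta,\cdot)$ for a Borel function $\Phi$ \citep[Lemma~3.22]{Kallenberg}. It follows that every bounded sequence in $\C$ has a subsequence that generates some initial datum of~\eqref{eq:av}. Conversely, every initial datum is generated by some sequence: approximate the ordinary controls by continuous functions, and modify these on shrinking intervals ending at $0$ so that $D\phi_k=p(0)$.

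\emph{Claim.} Let $(\phi_k)$ generate $(p(0),\Phi)$, and let the corresponding solution of~\eqref{eq:av} exist on $[0,T]$. Then for large $k$ the solution $x^k$ of~\eqref{eq:one} with history $\phi_k$ exists on $[0,T]$, and $p_k(t):=Dx^k_t\to p(t)$ uniformly there.

To prove this, for $t\in[j\tau,(j+1)\tau)$ write
\[
\theta(t)=t-(j+1)\tau,\qquad N(t,p,v)=\mathsf F\Big(p(t),\ A^jv+\sum_{m=1}^jA^{m-1}p(t-m\tau)\Big).
\]
Iterating the difference equations gives
\[
\dot p_k(t)=N\big(t,p_k,\phi_k(\theta(t))\big),\qquad \dot p(t)=\int_0^1N\big(t,p,\Phi(\theta(t),\omega)\big)\,d\omega .
\]
The functions $r_k(t)=p(0)+\int_0^tN(s,p,\phi_k(\theta(s)))\,ds-p(t)$ tend to zero pointwise, by the definition of generation. They are uniformly Lipschitz, so they tend to zero uniformly on $[0,T]$. As long as $|p_k-p|\le1$,
\[
|p_k(t)-p(t)|\le|p_k(0)-p(0)|+|r_k(t)|+L\int_0^t\max_{[0,s]}|p_k-p|\,ds,
\]
with $L$ independent of $k$. Gronwall's lemma proves the claim.

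If \eqref{eq:one} is Lagrange stable, then the $p_k$ associated with a generating sequence are bounded uniformly in $k$ and $t$. By the claim, $p$ is bounded on its maximal interval, which is therefore $[0,\infty)$. If \eqref{eq:one} is UGAS, then $p_k(t)\to0$ as $t\to\infty$ uniformly in $k$, and so $p(t)\to0$. This proves the last assertion and a)~$\Rightarrow$~b).

b) $\Rightarrow$ a). Fix $\varepsilon>0$. By LS, there is $\delta>0$ such that histories of norm at most $\delta$ give solutions bounded by $\varepsilon$. Given any bounded sequence of histories, pass to a subsequence that generates an initial datum of~\eqref{eq:av}. The corresponding $p$ tends to zero. By~\eqref{eq:D} and the claim, there is $T$ such that $\|x^k_T\|\le\delta$ for all large $k$, and these solutions are uniformly bounded on $[0,T]$. Thus every bounded sequence of histories has a subsequence whose solutions are uniformly bounded and have norm at most $\varepsilon$ after a common time. This excludes bounded sequences with overshoots or settling times that tend to infinity. So the system is Lagrange stable and UGA, and hence UGAS.
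\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:ex}c).}
Let $Q(t)=t-\lfloor t\rfloor-2\in[-2,-1)$ and, for $t\ge-1$,
\[
x(t)=\frac{t+2}{1-c}-\frac{c}{(1-c)^2}+\frac{c^{t+3}}{1-c}\,Q(t).
\]
Since $Q$ is $1$-periodic, $p(t)=t+2$ and $q(t)=c^{t+2}Q(t)$. As $p(t)-Q(t)\in\Z$, we have $\Psi(p,c^{-p}q)=0$, and both sides of~\eqref{eq:ex} equal $1$ for $t\ge0$. So $x$ gives a solution of the averaged system, independent of $\omega$, with $p$ unbounded. By Theorem~\ref{thm:char}, \eqref{eq:ex} is not Lagrange stable. \qed

\medskip
If $\mathsf F$ is affine in $v$, then $\int_0^1x(t,\omega)\,d\omega$ solves~\eqref{eq:one} whenever $(p,x)$ solves~\eqref{eq:av}. For such systems, Theorem~\ref{thm:char} shows that UGAS is equivalent to LS together with convergence from all bounded Borel histories, as \citet{BCMW} found in the retarded case. In general the variable $\omega$ cannot be dropped, even with a single delay.

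\begin{exmp}
Put $m(t)=z(t)-z(t-1)/3$ and consider the globally Lipschitz planar system
\[
\dot m(t)=-z(t),\qquad
\dot y(t)=G\Big(y(t),\ 2\big(1-y(t)+y(t-1)\big)_++|m(t)|+\big(3^{-|y(t)|}-|z(t)|\big)_+\Big).
\]
The first equation reads $\dot m(t)=-m(t)-z(t-1)/3$. The bounds $|m(t)|\le Ce^{-t/10}$ and $|z(t)|\le2Ce^{-t/10}$ propagate from each unit interval to the next, so this equation is exponentially stable, also for bounded Borel histories.

If $y>1$ at all times, Lemma~\ref{lem:amp}b) gives $m=0$ and $z\ne0$ almost everywhere on $[1,\infty)$, contradicting $\dot m=-z$. Hence the system is ES and all its solutions with bounded Borel histories tend to zero. However, its averaged system has the solution $m=0$, $y(t)=t+2$, $z(t,\omega)=\pm3^{-t}$, with each sign taken on one half of $[0,1]$. By Theorem~\ref{thm:char}, the system is not UGAS.
\end{exmp}

\section{Conclusions}

Bounded reachability sets do not make global asymptotic stability uniform for neutral systems, even for a smooth, globally Lipschitz scalar equation with one delay. Among stable difference operators with finitely many delays, the implication holds for all admissible right-hand sides exactly when the characteristic determinant is constant, and admitting measurable histories does not help in the other cases. Among exponentially stable linear plants with one bounded actuator, it holds for all feedbacks that are Lipschitz on bounded sets exactly when the semigroup is eventually compact. In both settings, the same condition determines whether point dissipativity and bounded reachability sets guarantee a global attractor. For neutral systems with a single delay and a stable difference operator, UGAS is equivalent to Lyapunov stability together with convergence of the averaged system. A corresponding characterization for several incommensurate delays is not addressed here.

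\end{document}
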